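\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\title[Symmetry breaking for $(\alpha,\beta)$-convex bodies]{Symmetry breaking in the reverse isoperimetric problem for $(\alpha,\beta)$-convex bodies in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the volume, at fixed surface area $S$, among the convex bodies of $\R^3$ whose radii of curvature lie between $\alpha$ and $\beta$. For large $\beta/\alpha$ we find all the minimizers for $S$ up to a small multiple of $\alpha^{4/3}\beta^{2/3}$. At a critical area, asymptotic to $36.31\ldots\,\alpha^{3/2}\beta^{1/2}$, the minimizer jumps from a rotated $(\alpha,\beta)$-egg to a body with no axis of revolution, bounded by four pieces of spheres and two pieces of tori.
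\end{abstract}

\maketitle

\section{Introduction}

A convex body of given surface area has at most the volume of a ball, and under a bound on the curvature one can also ask how small its volume can be. G.~Croce, Z.~Fattah and G.~Pisante \cite{CFP} studied this question for planar \emph{$(\alpha,\beta)$-convex} bodies, whose radius of curvature lies in $[\alpha,\beta]$. Extending the case $\alpha=0$, due to A.~Borisenko and K.~Drach \cite{BD}, they showed that the minimizer is always the \emph{$(\alpha,\beta)$-egg}, bounded by two arcs of radius $\alpha$ and two arcs of radius $\beta$.

In $\R^3$ both one-sided problems are solved. Let $V$ and $S$ denote volume and surface area. If the radii of curvature are at least $\alpha$, R.~Chernov, K.~Drach and K.~Tatarko \cite{CDT} proved that
\[
V(K)\ge \frac{\alpha}{2}S(K)-\frac{2\pi}{3}\alpha^3,
\]
with equality for the convex hull of two balls of radius $\alpha$. If the radii are at most $\beta$, Drach and Tatarko \cite{DT1} proved that
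\[
V(K)\ge \frac{S(K)^2}{8\pi\beta}-\frac{S(K)^3}{96\pi^2\beta^3},
\]
with equality for the intersection of two balls of radius $\beta$. The latter result has since been extended to all dimensions and all space forms \cite{DST,DT3}. In both problems the minimizer is obtained by rotating a degenerate egg about one of its axes.

In this paper we ask whether the minimizer is still a body of revolution when both bounds are imposed. It is not, and we identify the shape that appears. We call \emph{$(\alpha,\beta)$-blade} the $\alpha$-neighbourhood of the intersection of all the balls of radius $\beta-\alpha$ centred on a circular arc longer than a half circle (Example \ref{exa-blade}). If the arc is a full circle, this is an egg rotated about its long axis. Otherwise the blade has a finite symmetry group, and we call it \emph{proper}. We prove that for large $\beta/\alpha$ there is a critical area
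\[
S_*=(36.31\ldots+o(1))\,\alpha^{3/2}\beta^{1/2}
\]
such that a proper blade is the unique minimizer whenever
\[
S_*<S\le\eps_0\,\alpha^{4/3}\beta^{2/3},
\]
where $\eps_0>0$ is an absolute constant. Below $S_*$ the minimizer is the rotated egg. The transition is discontinuous: at $S_*$ there are exactly two minimizers, one about $2.4$ times as long as the other. We also show that rotational symmetry remains broken at least up to $S=6\alpha^{4/3}\beta^{2/3}$.

The proof starts from an inequality involving the volume, the area and the diameter of an intersection of unit balls, which is an equality on an infinite-dimensional family containing the blades. We approximate a thin body by a union of circular arcs with common endpoints, with errors that are \emph{linear} in the deficit of this inequality. This is what allows an asymptotic analysis to identify the minimizer exactly. A one-dimensional calibration then singles out the blade. The description of a radial function by a $1$-Lipschitz angle is close to a device used in \cite{DT3}, where it refers to the inscribed ball rather than to a diameter.

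Rotated eggs appear in Drach's estimates of spherical shells under pinched curvature \cite{Dr}. For $\alpha=0$ they are the spindles, which minimize the volume and the mean width at given circumradius \cite{Be,DT2}. We are not aware of an earlier extremal problem solved by proper blades.

\section{Preliminaries}

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. Points of $\R^3$ are written $y=(x,v)\in\R\times\R^2$, and $B_r$ is the closed ball of radius $r$ centred at the origin. In $\R^2$, $\D$ is the closed unit disc, $e_\theta=(\cos\theta,\sin\theta)$, and $A$, $P$ denote area and perimeter. The polar angle of $v$ is the \emph{azimuth} of $y$.

\subsection{Ball-bodies and $(\alpha,\beta)$-convexity}

Our reference for convex bodies is \cite{Sch}. We denote by $h_C$ the support function of $C$ and by $M(C)=\int_{\mathbb S^2}h_C$ its integral of mean curvature.

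\begin{defn}
Let $0<\alpha<\beta$. A convex body $K\subset\R^3$ is \emph{$(\alpha,\beta)$-convex} if $B_\alpha$ is a Minkowski summand of $K$ and $K$ is a summand of $B_\beta$.
\end{defn}

By \cite[\S3.2]{Sch} this agrees with the definition in \cite{CFP}. In all the proofs we rescale so that $\beta-\alpha=1$. The $(\alpha,\beta)$-convex bodies are then the sets $K=C+B_\alpha$, where $C$ is a summand of $B_1$. These sets $C$ are exactly the nonempty intersections of unit balls, and are called \emph{ball-bodies}. They satisfy $C\subset y-n+B_1$ whenever $n$ is an outer unit normal at $y\in\partial C$ (see \cite[\S3.2]{Sch} and \cite{AF}). Set
\[
N=S+2\alpha M,\qquad W=V-\alpha^2M .
\]
Steiner's formula gives $S(K)=4\pi\alpha^2+N(C)$ and $V(K)=\frac43\pi\alpha^3+\alpha N(C)+W(C)$. Our problem is therefore
\begin{equation}\label{P}
\min\{W(C):\ C\text{ is a ball-body},\ N(C)=N_0\}.
\end{equation}
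For $0<N_0<N(B_1)$ it has a solution, by the Blaschke selection theorem.

We always place a ball-body so that $p_\pm=(\pm\ell,0)$, with $0<\ell<1$, are the endpoints of a diameter. Then $|x|\le\ell$ on $C$ and $2\pi\ell\le M(C)\le4\pi\ell$. We set
\[
c=\sqrt{1-\ell^2},\qquad \omega=\omega(x)=\ell^2-x^2 .
\]
We call $C$ \emph{$\eps$-thin} if $\ell\le\eps$ and $|v|\le\eps\ell$ on $C$.

\begin{example}[The bodies $C_T$]
Let $T\supset\D$ be a planar convex body with gauge $\|\cdot\|_T$, and set
\[
C_T=\{(x,v):\ |v|^2+2c\|v\|_T\le\omega(x)\}.
\]
We write the radial function of $T$ as $r=1/q$, where $q(\vartheta)=\cos\tau(\vartheta)$ and $0\le\tau<\pi/2$. Since $T$ is convex and contains $\D$, the measure $q''+q$ is nonnegative and $q^2+q'^2\le1$ a.e.

The section of $C_T$ by the half-plane of azimuth $\vartheta$ is the circular segment with chord $[p_-,p_+]$, radius $R$ and central angle $2\psi$, where
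\begin{equation}\label{angles}
\tan\psi=\frac{\ell}{c\cos\tau},\qquad R=\frac{\ell}{\sin\psi}=\cos\phi,\qquad \sin\phi=c\sin\tau .
\end{equation}
\end{example}

\begin{example}[Spindles and blades]\label{exa-blade}
For $0\le\chi<\pi/2$ take $T=\conv(\D\cup\{e_0/\cos\chi\})$, so that $\tau=(\chi-|\vartheta|)_+$ on $[-\pi,\pi]$. Then $C_T$ is the ball-body
\[
E(\ell,\chi)=\bigcap_{\chi\le|\theta|\le\pi}\big((0,-ce_\theta)+B_1\big).
\]
We call it a \emph{blade}, and we call $E(\ell,\chi)+B_\alpha$ an \emph{$(\alpha,\beta)$-blade}. The blade $L=L(\ell)=E(\ell,0)$ is the \emph{spindle}, and $L+B_\alpha$ is the rotated egg.

If $\chi>0$ the blade is \emph{proper}. Its boundary then consists of a sector of $\partial L$ and two spherical faces, which meet along a circular edge from $p_-$ to $p_+$. In particular it is not a body of revolution.

Every $C_T$ is the union over $\vartheta$ of the blades $E(\ell,\tau(\vartheta))$ rotated by the angle $\vartheta$ about the $x$-axis. It follows that $\tau$ is always $1$-Lipschitz.
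\end{example}

With the notation \eqref{angles} and $\sigma=1-\psi\cot\psi$, we define four even analytic functions of $\tau$:
\[
f_V=\ell^3\Big(\frac{\sigma}{\sin^2\psi}-\frac13\Big),\quad f_S=2\ell\sigma,\quad f_M=\ell+\ell\sigma(1+\phi\tan\phi),\quad f_I=5f_V-\ell^2f_S .
\]
For $F\in\{V,S,M,I\}$ we write $F[T]=\int_0^{2\pi}f_F(\tau(\vartheta))\,d\vartheta$ and $\hat f_F=f_F-f_F(0)$.

\begin{lemma}\label{lem-formulae}
For every $T$ we have $V(C_T)=V[T]$ and $M(C_T)\le M[T]$. If $C_T$ is a blade, then $S(C_T)=S[T]$ and $M(C_T)=M[T]$.
\end{lemma}

\begin{proof}
The first moment of the circular segment about its chord is $f_V$, which gives the volume. The first moment of its arc is $2R\ell\sigma$. On a blade, the projection of the unit normal on the meridian plane has length $R$, and this gives the area.

Next we compute $M(E(\ell,\chi))$. On $\partial L$ the integral of the mean curvature per unit of azimuth is $2\ell-c\arcsin\ell=f_M(0)$. The spherical faces have mean curvature $1$. The edge has length $2\psi R$ and exterior angle $2\phi$, evaluated at $\tau=\chi$. Hence
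\begin{equation}\label{Mblade}
M(E(\ell,\chi))=2(\pi-\chi)f_M(0)+2\int_0^\chi f_S\,d\tau+2\psi R\phi\big|_{\tau=\chi}.
\end{equation}
From \eqref{angles} we get $\phi'=\cos\psi$ and $(\psi R)'=\ell\sigma\tan\phi$. Thus $f_S+(\psi R\phi)'=f_M$, as required.

Finally let $T$ be arbitrary. For $a\le b<a+\pi$ let $E_{a,b}$ be the blade $E(\ell,\frac{b-a}2)$ rotated by $\frac{a+b}2$. The function $H_{a,b}=h_{E_{a,b}}-h_L\ge0$ increases with the interval $[a,b]$. Take a partition $(\vartheta_i)$ of $[0,2\pi]$. The sequences $a_i=\vartheta_i-\tau(\vartheta_i)$ and $b_i=\vartheta_i+\tau(\vartheta_i)$ are nondecreasing, and the first and last blades $E_{a_i,b_i}$ coincide. Bounding the positive increments along this closed chain, we obtain
\[
\max_iH_{a_i,b_i}-\min_iH_{a_i,b_i}\le\sum_i\big(H_{a_i,b_{i+1}}-H_{a_i,b_i}\big)\qquad\text{on }\mathbb S^2 .
\]
As the mesh tends to zero, the maximum tends to $h_{C_T}-h_L$. The minimum tends to $0$, because $H_{a,b}(u)=0$ when the azimuth of $u$ is $\frac{a+b}2+\pi$. Integrating over $\mathbb S^2$ and using the formula for blades, we get
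\[
M(C_T)-M(L)\le\int_0^{2\pi}\hat f_M(\tau)(1+\tau')\,d\vartheta=M[T]-M(L).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-exp}
Let $t=\tan\tau>0$. Uniformly as $\ell(1+t)\to0$,
\begin{equation}\label{dens}
\begin{gathered}
\hat f_S\sim\tfrac23\ell^3t^2,\qquad \hat f_V\sim\tfrac2{15}\ell^5t^2,\qquad \hat f_I\sim\tfrac4{35}\ell^7t^2(t^2+2),\\
\hat f_M\sim\tfrac13\ell^3t^2\big(1+(t+t^{-1})\arctan t\big).
\end{gathered}
\end{equation}
For the blade $E(\ell,\chi)$, with $t=\tan\chi\ge0$, we have
\begin{equation}\label{bladeexp}
S=\tfrac43\ell^3(t+\pi-\chi)(1+a_1),\qquad 5V=\ell^2S(1+a_2),\qquad M=2\pi\ell(1+a_3),
\end{equation}
where $a_i\to0$ as $\ell(1+t)\to0$. For $t\ge1$, the first and second derivatives of $a_i$ with respect to $\log\ell$ and $\log t$ also tend to $0$.
\end{lemma}

\begin{proof}
Let $X=\tan^2\psi=\ell^2c^{-2}(1+t^2)$. We have the convergent series
\[
\sigma=\tfrac13X-\tfrac15X^2+\tfrac17X^3-\cdots,\quad f_V=\ell^3\big(\tfrac2{15}X-\tfrac2{35}X^2+\cdots\big),\quad f_I=\ell^3\big(\tfrac4{35}X^2+\cdots\big),
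\]
and $\tan\phi=t\cos\psi$. This gives \eqref{dens}, and \eqref{bladeexp} follows by integration.

For the last claim put $p=\ell t/c$ and $\varrho=1/t$, and substitute $\tan\tau=st$, $0\le s\le1$, in the integrals over $[0,\chi]$. Then $X=p^2(\varrho^2+s^2)$ and $X\,d\tau=\ell^2c^{-2}t\,ds$. Moreover $c^{-2}=1+p^2\varrho^2$, $\cot\chi=\varrho$, and $\cot\phi=\varrho/\cos\psi$ at $\tau=\chi$. Using \eqref{Mblade} for $M$, we see that each $a_i$ is a smooth function of $(p,\varrho)$ near $\{0\}\times[0,1]$ which vanishes for $p=0$. The claim follows.
\end{proof}

\subsection{Some consequences of the divergence theorem}

Let $C$ be a ball-body. At a point $y=(x,v)\in\partial C$ with a unique outer normal $n=(n_1,n')$, we set
\[
z=(z_1,z')=y-n,\qquad g=c^2-|z|^2,\qquad \tilde g=g+2xz_1 .
\]
The inclusion $C\subset z+B_1$ reads
\begin{equation}\label{support}
|\bar y|^2-2\langle\bar v,z'\rangle\le\ell^2+g+2\bar xz_1\qquad\text{for all }\bar y=(\bar x,\bar v)\in C,
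\end{equation}
with equality at $\bar y=y$. Taking $\bar y=p_\pm$ we get
\begin{equation}\label{gap}
2\ell|z_1|\le g,\qquad\text{hence}\qquad 0\le(1-|x|/\ell)\,g\le\tilde g\le2g .
\end{equation}
In particular $|z'|\le c$, so \eqref{support} holds for every $\bar y\in L$. Therefore $L\subset C$, and
\begin{equation}\label{Slow}
S(C)\ge S(L)\ge\tfrac43\pi\ell^3 .
\end{equation}

The next lemma contains the inequality on which the paper is based. We define
\[
I(C)=\int_{\partial C}|v|^2\,dS,\qquad D(C)=5V(C)-\ell^2S(C)-I(C).
\]

\begin{lemma}\label{lem-flux}
For every ball-body, $D(C)=\frac12\int_{\partial C}(g+\tilde g)\,dS\ge0$. For a blade $C_T$ we have $D(C_T)=0$, and so $I(C_T)=I[T]$.
\end{lemma}

\begin{proof}
The equality case of \eqref{support} gives
\begin{equation}\label{fluxes}
2\langle y,n\rangle=\ell^2+x^2+|v|^2+g,\qquad 2\langle v,n'\rangle=\omega+|v|^2+\tilde g .
\end{equation}
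The integrals of $\langle y,n\rangle$ and $\langle v,n'\rangle$ over $\partial C$ are $3V$ and $2V$, and it suffices to add them. On a blade $z_1=0$ and $|z|=c$ almost everywhere.
\end{proof}

\begin{remark}\label{rem-mono}
Let $\Gamma\subset\Omega\subset\Omega'$, where $\Omega$ and $\Omega'$ are convex bodies. The nearest point projection maps $\partial\Omega'$ onto $\partial\Omega$, is $1$-Lipschitz and fixes $\Gamma$. Hence a nonnegative nondecreasing function of the distance to $\Gamma$ has no larger integral on $\partial\Omega$ than on $\partial\Omega'$.
\end{remark}

\begin{lemma}\label{lem-spindle}
If $C$ is a ball-body with $\ell\le1/2$, then
\[
V(C)-V(L)\ge\frac{\ell^2}5\big(S(C)-S(L)\big),\qquad 0\le M(C)-M(L)\lesssim\frac{S(C)-S(L)}{\ell}.
\]
\end{lemma}

\begin{proof}
Remark \ref{rem-mono} with $\Gamma=[p_-,p_+]$ gives $I(C)\ge I(L)$, so the first inequality follows from Lemma \ref{lem-flux}.

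Let $k(\varphi)=(h_C-h_L)(\sin\varphi,\cos\varphi\,e_\theta)\ge0$ and $\psi_0=\arcsin\ell$. On the band $|\varphi|<\psi_0$ the meridians of $L$ have radius of curvature $1$, so the first area measure of $L$ has density at least $1/2$ there. By the monotonicity of mixed volumes,
\[
S(C)-S(L)\ge3V(C,L,B_1)-3V(L,L,B_1)\ge\frac12\int_{\{|\varphi|<\psi_0\}}k\,du .
\]
Since $C$ is a summand of $B_1$, we have $k''+k\le0$ on the band. Thus $k$ is concave there, and $k(\psi_0)+k(-\psi_0)\le\psi_0^{-1}\int_{-\psi_0}^{\psi_0}k\,d\varphi$. On the cap $\varphi\ge\psi_0$ the function $h_L$ is linear and $k(\pi/2)=0$, so the sublinearity of $h_C$ gives $k(\varphi)\le k(\psi_0)$. The other cap is analogous, and we conclude by integration.
\end{proof}

\section{Main result}

Let $u_*=2.492\ldots$ be the positive root of $u^3+12u^2=90$, and let
\[
\nu_*=4\sqrt{u_*}\,(1+u_*/3),\qquad\text{so that}\qquad\pi\nu_*=36.31\ldots
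\]
In the two theorems below, a minimizer is a body of least volume among the $(\alpha,\beta)$-convex bodies of $\R^3$ with surface area $S$. Minimizers are counted up to rigid motions.

\begin{theorem}\label{thm-main}
There are absolute constants $\eps_0,\eps_1>0$ such that, for $0<\alpha\le\eps_1\beta$, there is a number $S_*\in(4\pi\alpha^2,\eps_0\alpha^{4/3}\beta^{2/3})$ with the following properties.
\begin{enumerate}
\item If $S_*<S\le\eps_0\alpha^{4/3}\beta^{2/3}$, the minimizer is unique and is a proper $(\alpha,\beta)$-blade.
\item If $4\pi\alpha^2<S<S_*$, the minimizer is unique and is the $(\alpha,\beta)$-egg rotated about its long axis.
\item If $S=S_*$, there are exactly two minimizers, one of each kind.
\end{enumerate}
As $\alpha/\beta\to0$ we have $S_*\sim\pi\nu_*\,\alpha^{3/2}\beta^{1/2}$, and at $S=S_*$ the diameter of the rotated egg divided by that of the proper blade tends to $6/u_*=2.40\ldots$
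\end{theorem}

\begin{theorem}\label{thm-six}
If $\alpha/\beta$ is small enough and $S_*<S\le6\alpha^{4/3}\beta^{2/3}$, no minimizer is a body of revolution.
\end{theorem}

\begin{remark}
We do not compute $\eps_0$ and $\eps_1$, and we do not identify the minimizers for $S>\eps_0\alpha^{4/3}\beta^{2/3}$. For $\alpha^{3/2}\beta^{1/2}\ll S\ll\alpha^{4/3}\beta^{2/3}$, the proof of Lemma \ref{lem-length} shows that the optimal blade $K$ satisfies
\[
\operatorname{diam}K\sim10\pi\,\frac{\alpha^2\beta}{S},\qquad \alpha S-V(K)\sim5\pi^2\,\frac{\alpha^4\beta}{S}.
\]
\end{remark}

We divide the proof into five lemmata. The first one replaces a thin ball-body by a body $C_T$, with errors linear in the deficit $D$.

\begin{lemma}\label{lem-approx}
Let $C$ be an $\eps$-thin ball-body, with $\eps$ smaller than a suitable absolute constant. Put $D=D(C)$ and $\delta=D/\ell^5$. There is a convex body $T\supset\D$ with $\ell r\lesssim\eps$ such that
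\begin{enumerate}
\item[(a)] $V(C\triangle C_T)\lesssim D$;
\item[(b)] $\int_0^{2\pi}q^{-2}(1-q^2-q'^2)\,d\vartheta\lesssim\delta$;
\item[(c)] $I[T]-I(C)\lesssim\eps^2D$;
\item[(d)] $M(C)-M[T]\lesssim\ell^2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction of $T$.} Parametrize $\partial C$ by $(x,a(x,\vartheta)e_\vartheta)$. At almost every boundary point set
\[
w=-z'/c,\qquad\gamma=g/\ell^2,\qquad\bar\gamma=\min\{1,\gamma\}.
\]
By \eqref{fluxes} we have $\bar\gamma\langle v,n'\rangle\le2g$. Since $a^2d\vartheta\,dx=\langle v,n'\rangle dS$, it follows that
\begin{equation}\label{gamma3}
\iint\bar\gamma\,a^2\,d\vartheta\,dx\lesssim D .
\end{equation}
By the coarea formula there is $x_0\in[-\ell/2,\ell/2]$ such that $n$ is defined a.e.\ on the boundary of the slice $\Omega=\{v:(x_0,v)\in C\}$, and
\begin{equation}\label{goodslice}
\int_{\partial\Omega}g\,ds\le2\ell^4\delta .
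\end{equation}
Let $\omega_0=\omega(x_0)$. On this slice $g/2\le\tilde g\le2\eps\ell$, by \eqref{gap} and \eqref{fluxes}. Hence $|z_1|\le2\eps$ and $|n'|^2=1-(x_0-z_1)^2\ge1/4$. Also $\omega_0-a^2\ge\ell^2/2$. We define
\[
r_0(\vartheta)=\frac{2c\,a(x_0,\vartheta)}{\omega_0-a(x_0,\vartheta)^2},\qquad T=\conv\{r_0(\vartheta)e_\vartheta:\ 0\le\vartheta\le2\pi\}.
\]
Then $r_0\asymp a/\ell^2\le\eps/\ell$, and $r_0\ge1$ because $L\subset C$. Since $|n'|a^2d\vartheta=\langle v,n'\rangle ds$ on $\partial\Omega$, \eqref{goodslice} gives
\begin{equation}\label{gamma2}
\int_0^{2\pi}\bar\gamma(x_0,\vartheta)\,r_0^2\,d\vartheta\lesssim\delta .
\end{equation}

We also need the convex body
\[
T^+=\conv\bigcup_{\bar y\in C}\ell^{-2}\big(2c\bar v+|\bar y|^2T\big).
\]
It contains $T$, as one sees by taking $\bar y=p_+$. Its support function is $h_T+\eta$, where
\begin{equation}\label{eta}
\eta(\theta)=\ell^{-2}\max_{\bar y\in C}\Big(2c\langle\bar v,e_\theta\rangle-(\ell^2-|\bar y|^2)h_T(e_\theta)\Big)\ge0 .
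\end{equation}
By \eqref{support} and \eqref{gap}, the data of any boundary point satisfy
\begin{equation}\label{supp2}
2c\langle\bar v,w\rangle\le\ell^2-|\bar y|^2+2g\qquad\text{for all }\bar y\in C.
\end{equation}
Applying this first on the slice and then on all of $C$, we get
\begin{equation}\label{hT}
h_T(w)\le1+4\gamma,\qquad h_{T^+}(w)\le1+7\gamma .
\end{equation}
At the boundary point with parameters $(x_0,\vartheta)$, the equality case of \eqref{support} gives
\begin{equation}\label{contact}
r_0\langle e_\vartheta,w\rangle=1+\frac{\tilde g}{\omega_0-a^2}\ge1+\frac\gamma2 .
\end{equation}
So the radial function $r^+$ of $T^+$ satisfies $r_0\le r\le r^+\le(1+13\bar\gamma(x_0,\vartheta))r_0$. By \eqref{gamma2},
\begin{equation}\label{Tplus}
A(T^+)-A(T)\lesssim\delta .
\end{equation}

\emph{Proof of (a).} The boundary of $C_T$ is given by $(x,b(x,\vartheta)e_\vartheta)$, where $b^2+2cb/r=\omega$. Apply \eqref{supp2} and \eqref{contact}, with the data at $(x_0,\vartheta)$, to $\bar y=(x,a(x,\vartheta)e_\vartheta)$. We find
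\[
a^2+2ca/r\le\omega+5\ell^2\bar\gamma(x_0,\vartheta).
\]
Hence $a\lesssim\ell^2r$ and $a-b\lesssim\ell^2r\bar\gamma(x_0,\vartheta)$. By \eqref{gamma2}, $V(C\setminus C_T)\lesssim D$.

Where $b>a$ we use instead the data at $(x,\vartheta)$. With $k=2c\langle e_\vartheta,w\rangle$, the relations \eqref{support}, \eqref{gap} and \eqref{hT} give
\[
a(a+k)=\omega+\tilde g\ge(1+\gamma/2)\,\omega,\qquad b(b+k)\le(1+4\gamma)\,\omega .
\]
Therefore
\begin{equation}\label{ba}
b\le(1+7\bar\gamma)\,a ,
\end{equation}
and \eqref{gamma3} yields $V(C_T\setminus C)\lesssim D$.

\emph{Proof of (b).} Let $R_0=\sqrt{1-x_0^2}=\sqrt{\omega_0+c^2}$. For a planar convex body $G$ with outer normal $\mathbf n$, put
\[
d(G)=4R_0A(G)-\int_{\partial G}(\omega_0+|v|^2)\,ds=\int_{\partial G}\big(2R_0\langle v,\mathbf n\rangle-\omega_0-|v|^2\big)\,ds .
\]
For $G=\Omega$ the last integrand equals $\tilde g+2(R_0-|n'|)\langle v,\mathbf n\rangle$, by \eqref{fluxes}. Since $|R_0-|n'||\lesssim|z_1|\le g/(2\ell)$, \eqref{goodslice} gives $d(\Omega)\lesssim\ell^4\delta$.

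The slice $\Omega_T$ of $C_T$ at $x_0$ contains $\Omega$, and $A(\Omega_T\setminus\Omega)\lesssim\ell^4\delta$ by \eqref{ba} and \eqref{gamma2}. Remark \ref{rem-mono} with $\Gamma=\{0\}$ then shows that $d(\Omega_T)\lesssim\ell^4\delta$.

On $\partial\Omega_T$ the vector $U=v+c\nabla\|v\|_T$ is an outer normal. It satisfies $|U|^2=\omega_0+c^2(q^2+q'^2)$ and $2\langle v,U\rangle=\omega_0+|v|^2$. Thus
\[
d(\Omega_T)=2\int_0^{2\pi}b^2(R_0-|U|)\,d\vartheta\ge c^2\int_0^{2\pi}b^2(1-q^2-q'^2)\,d\vartheta .
\]
As $b(x_0,\vartheta)\asymp\ell^2/q$, this proves (b).

\emph{Proof of (c).} On $C_T$ we have $|v|^2/\omega\lesssim\ell^2r^2\lesssim\eps^2$. For $|x|<\ell$ let
\[
\Theta=\min\Big\{\frac{2|v|^2}{\omega+|v|^2},\ \Lambda\eps^2\Big\},
\]
where the absolute constant $\Lambda$ is so large that the truncation is inactive on $C_T$. Then $0\le\operatorname{div}_v(\Theta v)\le4\Lambda\eps^2$. By \eqref{fluxes},
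\[
\int_C\operatorname{div}_v(\Theta v)=\frac12\int_{\partial C}\Theta\,(\omega+|v|^2+\tilde g)\,dS\le I(C)+\Lambda\eps^2D .
\]
For a blade $E=E(\ell,\chi)$ with $\chi\le\max\tau$, the same computation gives $\int_E\operatorname{div}_v(\Theta v)=I(E)$.

By rotational invariance, the integral of $\operatorname{div}_v(\Theta v)$ over any body of the form $C_T$ is $\int f(\tau)\,d\vartheta$, for a continuous function $f$ independent of the body. Testing on the blades above and differentiating in $\chi$, we find $f=f_I$ on $[0,\max\tau]$. So $\int_{C_T}\operatorname{div}_v(\Theta v)=I[T]$, and (c) follows from (a).

\emph{Proof of (d).} Let $S_T$ be the length measure of $T$ on the circle of normals. We claim that for every $T\supset\D$ with $\ell r\le1$, and $\eta$ defined by \eqref{eta},
\begin{equation}\label{Mclaim}
M(C)-M(C_T)\lesssim\ell^2\Big(\int\eta\,d\theta+\int\eta\,dS_T\Big).
\end{equation}
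Both sides are continuous in $T$, so in proving the claim we may assume that $T$ is smooth with positive curvature. Let $Y(\theta)$ be the point of $\partial T$ with normal $e_\theta$, so that $dS_T=|Y'|\,d\theta$. Put
\[
h=h_T(e_\theta),\qquad w_\theta=e_\theta/h,\qquad R_\theta=\sqrt{\ell^2+c^2/h^2}.
\]
The boundary of $C_T$ and its outer unit normal are parametrized, for $|x|\le\ell$, by
\[
y(x,\theta)=\Big(x,\ \frac{\omega\,Y(\theta)}{c+\sqrt{c^2+\omega|Y(\theta)|^2}}\Big),\qquad u(x,\theta)=\frac{y(x,\theta)+(0,cw_\theta)}{R_\theta}.
\]
By \eqref{eta}, $C$ lies in the ball with centre $(0,-cw_\theta)$ and radius $(R_\theta^2+\ell^2\eta/h)^{1/2}\le R_\theta+\ell^2\eta$. Hence
\begin{equation}\label{hdiff}
(h_C-h_{C_T})(u(x,\theta))\le\ell^2\eta(\theta).
\end{equation}
We have $|\partial_xy|\lesssim1$, $|\partial_\theta y|\lesssim\ell^2|Y'|$, $|\partial_\theta w_\theta|=|Y|/h^2$ and $R_\theta\ge c/h$. So the Jacobian of $u$ is at most a constant times
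\[
\ell^2h^2|Y'|+|Y|\le|Y'|+1/\ell .
\]
The integral of $h_C-h_{C_T}$ over the image of $u$ is therefore bounded as in \eqref{Mclaim}.

Any other unit vector is a normal of $C_T$ at $p_+$ or $p_-$. If its azimuth is $\theta$, it is a combination of $(\pm1,0)$ and $u(\pm\ell,\theta)$ with coefficients in $[0,1]$. Since $h_C(\pm1,0)=\ell$, sublinearity extends the bound \eqref{hdiff} to this vector. This proves \eqref{Mclaim}.

We return to the body $T$ constructed above. By (b),
\[
2A(T)-P(T)=\int_0^{2\pi}q^{-2}\big(1-\sqrt{q^2+q'^2}\,\big)\,d\vartheta\lesssim\delta .
\]
Moreover $P(T^+)\le2A(T^+)$, because $T^+\supset\D$. By \eqref{Tplus} and the monotonicity of the mixed area,
\[
\int\eta\,d\theta=P(T^+)-P(T)\lesssim\delta,\qquad\int\eta\,dS_T\le2A(T^+)-2A(T)\lesssim\delta .
\]
Now (d) follows from \eqref{Mclaim} and Lemma \ref{lem-formulae}.
\end{proof}

From now on we work with sequences, and we omit their index. In the next lemma we use the convexity of $T$ to compare $C_T$ with a blade.

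\begin{lemma}\label{lem-calib}
Consider a sequence of $\eps$-thin ball-bodies $C$ with $\eps\to0$, $D=o(V(C))$ and $S(C)\ge90\ell^3$, where $D=D(C)$. Eventually there is a blade $E=E(\ell,\chi)$ with
\[
60\le\tan\chi\lesssim S(C)/\ell^3,\qquad|V(C)-V(E)|\lesssim D,
\]
and with the following property. If $\mu\sim S(C)/(\pi\ell)$ and $J=I-\ell^2\mu M$, then
\begin{equation}\label{Jineq}
J(C)\ge J(E)-o(1)D .
\end{equation}
Moreover, eventually, the conditions $D=0$ and $J(C)\le J(E)$ imply that $C$ is congruent to $E$.
\end{lemma}

\begin{proof}
Let $T$ be given by Lemma \ref{lem-approx}. Then $5V(C_T)\sim5V(C)\sim\ell^2S(C)=o(\ell^4)$. By \eqref{bladeexp} we can choose $\chi$ so that $V(E)=V(C_T)$. The number $t_*=\tan\chi$ satisfies
\[
\ell t_*\to0,\qquad S(C)\sim\tfrac43\ell^3(t_*+\pi-\chi),\qquad t_*\ge60 .
\]
Since $C_T$ contains a copy of $E(\ell,\max\tau)$, we have $\max\tau\le\chi$.

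Set $\hat f_J=\hat f_I-\ell^2\mu\hat f_M$ and, for $0<\tau\le\chi$,
\[
\rho(\tau)=\frac{\hat f_J(\tau)}{\ell^2t_*^2\,\hat f_V(\tau)},\qquad\bar\rho(\tau)=\frac{\int_0^\tau\rho\,\hat f_V}{\int_0^\tau\hat f_V}.
\]
We claim that
\begin{equation}\label{chord}
\bar\rho(\tau)>\bar\rho(\chi)\qquad\text{for }0<\tau<\chi .
\end{equation}
Write $t=\tan\tau=st_*$. By \eqref{dens}, uniformly for $s\in(0,1]$,
\[
\rho=\frac67\,\frac{t^2+2}{t_*^2}-\frac{10}{3\pi}\,\frac{t_*+\pi-\chi}{t_*^2}\big(1+(t+t^{-1})\arctan t\big)+o(1).
\]
The last bracket lies between $\frac\pi2t$ and $\frac\pi2t+2$. As $t_*\ge60$ and $\pi-\chi<1.59$, eventually
\[
-0.09\le\rho-Q(s)\le0.01,\qquad Q(s)=\tfrac67s^2-\tfrac53s .
\]
The measure $\hat f_V\,d\tau$ is proportional to $(1+o(1))\big(1-\frac1{1+t^2}\big)dt$, and the oscillation of $Q$ on $[0,s]$ is at most $\frac53s$. So the average of $Q$ for this measure differs from its ordinary average $\bar Q(s)=\frac27s^2-\frac56s$ by at most
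\[
\frac{\arctan t}{t}\cdot\frac53s+o(1)\le\frac{5\pi}{6t_*}+o(1)\le0.05 .
\]
For $s\in[\frac14,1]$ we have $\bar Q-Q=\frac56s-\frac47s^2>0.17$. Hence $\bar\rho-\rho>0.02$, and $\bar\rho$ is strictly decreasing on this range. For $s\le\frac14$ we have $\bar\rho\ge Q(\frac14)-0.09>-0.46$, whereas $\bar\rho(\chi)\le\bar Q(1)+0.06<-0.48$. This proves \eqref{chord}.

Now let
\[
\zeta(\tau)=\int_0^\tau\big(\hat f_J-\ell^2t_*^2\,\bar\rho(\chi)\hat f_V\big).
\]
This function is odd and analytic, so $\zeta(\tau)=Z(\cos\tau)\sin\tau$ with $Z$ smooth on $[\cos\chi,1]$. By \eqref{chord}, $Z>0$ on $(\cos\chi,1)$. Since $\rho$ is bounded and $\ell t_*\to0$, we have $|\zeta'|\le o(1)\ell^5\tan^2\tau$ on $[0,\chi]$. The identity $Z'(\cos\tau)\sin^2\tau=\zeta\cot\tau-\zeta'$ then gives $|Z'(q)|\le o(1)\ell^5q^{-2}$.

Put $J[T]=I[T]-\ell^2\mu M[T]$. Using $V[T]=V(E)$ and integrating by parts, we obtain
\begin{equation}\label{calib}
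J[T]-J(E)=\int_0^{2\pi}\zeta'(\tau)\,d\vartheta=\int Z(q)\,(q''+q)-\int_0^{2\pi}Z'(q)(1-q^2-q'^2)\,d\vartheta .
\end{equation}
The first term on the right is nonnegative. The second is $o(1)D$ by Lemma \ref{lem-approx}(b). Since $\mu=o(\ell)$, parts (c) and (d) of that lemma give $J(C)\ge J[T]-o(1)D$. This proves \eqref{Jineq}.

Suppose that $D=0$ and $J(C)\le J(E)$. Then $C=C_T$, and the first term on the right of \eqref{calib} vanishes. We have $\max\tau>0$, because $V(C_T)>V(L)$. If $\max\tau<\chi$, then $q''+q=0$ near a positive minimum of $q$, which is impossible. So $C$ contains a copy of $E$, and the two bodies have the same volume.
\end{proof}

We now turn to problem \eqref{P}. We call a sequence of pairs $(\alpha,N_0)$ \emph{admissible} if
\[
\alpha\to0,\qquad N_0\,\alpha^{-4/3}\to0,\qquad\frac{N_0}{\pi\alpha^{3/2}}\to\nu\in[0,\infty].
\]
For $\nu<\infty$ let $k_s=k_s(\nu)\ge0$ solve $4k_s+\frac43k_s^3=\nu$. By \eqref{bladeexp}, the spindle $L(\ell_s)$ with $N(L(\ell_s))=N_0$ satisfies $\ell_s/\sqrt\alpha\to k_s$. For $\nu>0$ we put
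\[
\ell_0=\frac{\pi\alpha^2}{N_0},\qquad\kappa=\nu^{-2},\qquad F(\xi)=\tfrac15\xi^2(1-4\kappa\xi)-2\xi .
\]
The following lemma determines the diameter of a minimizer to first order.

\begin{lemma}\label{lem-length}
Let $C$ be minimizers of \eqref{P} along an admissible sequence. After passing to a subsequence, one of the following cases occurs.
\begin{enumerate}
\item[(A)] $\nu\le\nu_*$ and $\ell/\sqrt\alpha\to k_s\le\sqrt{u_*}$.
\item[(B)] $\nu\ge\nu_*$, and $\ell/\ell_0$ tends to the smallest critical point $\xi_1>0$ of $F$, where $F''(\xi_1)>0$. The hypotheses of Lemma \ref{lem-calib} hold, and
\begin{equation}\label{crit}
\frac{S(C)}{\pi\ell}\sim2\alpha+\frac{5\alpha^2}{\ell^2}.
\end{equation}
If $\nu=\nu_*$, then $\ell/\sqrt\alpha\to u_*^{3/2}/6<2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $L\subset C$ we have $\ell\le\ell_s$, so (A) holds if $\nu=0$. Let $\nu>0$. Then
\[
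\ell_0\to0,\qquad N_0/\ell_0^2\to0,\qquad\kappa_0:=\pi\alpha\ell_0/N_0\to\kappa .
\]
For any competitor write $\ell=\xi\ell_0$ and $M=2\pi\ell m$, where $1\le m\le2$. The definition of $D$ and \eqref{Slow} give
\begin{equation}\label{reduced}
\frac{W}{N_0\ell_0^2}=\frac{\xi^2}5(1-4\kappa_0m\xi)-2m\xi+\frac{I+D}{5N_0\ell_0^2},\qquad
\frac{S}{N_0}=1-4\kappa_0m\xi\ge\frac43\kappa_0^2\xi^3 .
\end{equation}
Let $\Xi=\{\xi\ge0:4\kappa\xi+\frac43\kappa^2\xi^3\le1\}$. If $\xi$ is an interior point of $\Xi$, then by \eqref{bladeexp} there is a competitor $E(\xi\ell_0,\chi)$ with $\ell\tan\chi\to0$, and its value of $W/(N_0\ell_0^2)$ tends to $F(\xi)$. So the minimizers satisfy
\[
\limsup\frac{W(C)}{N_0\ell_0^2}\le\min_\Xi F<0 .
\]
By \eqref{reduced}, their parameters $\xi$ stay away from $0$. They are also bounded: if $\xi\to\infty$, the second relation in \eqref{reduced} forces $\kappa_0\xi\to0$, and the first gives $W/(N_0\ell_0^2)\to\infty$.

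The body $C$ contains a triangle of area $\ell\max_C|v|$, so $2\ell\max_C|v|\le S(C)\le N_0=o(\ell^2)$. Thus $C$ is $o(1)$-thin and $m\to1$. Now \eqref{reduced} shows that, along a subsequence, $\xi$ tends to a minimum point of $F$ on $\Xi$, that $D=o(N_0\ell_0^2)$, and that $S(C)/N_0$ has a positive limit. In particular $D=o(V(C))$.

It remains to minimize $F$ on $\Xi$. If $\nu=\infty$, the only minimum point is $\xi_1=5$, and $\ell/\sqrt\alpha\to0$. If $\nu<\infty$, we use the variable $k=\xi/\nu\in[0,k_s]$, which corresponds to the limit of $\ell/\sqrt\alpha$. Then $F(\xi)=\nu f(k)$, where
\[
f(k)=\tfrac15k^2(\nu-4k)-2k,\qquad f'(k)=\tfrac25k\,(\nu-6k-5/k).
\]
If $\nu\le2\sqrt{30}$, the only minimum point is $k_s$. Otherwise let $k_1<\sqrt{5/6}$ be the smaller root of $6k+5/k=\nu$. Then $k_1<k_s$, $f''(k_1)>0$, and
\[
f(k)-f(k_1)=\tfrac45(k-k_1)^2(k_2-k),\qquad k_2=\frac\nu4-2k_1=\frac5{4k_1}-\frac{k_1}2 .
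\]
So the minimum is attained only at $k_1$ if $k_s<k_2$, only at $k_s$ if $k_s>k_2$, and at these two points if $k_s=k_2$.

Since $\nu=4k_2+8k_1$, the difference $k_2-k_s$ has the sign of $k_2^3-6k_1$, which increases strictly with $\nu$. It vanishes when $k_1=k_2^3/6$. By the relation $4k_1k_2+2k_1^2=5$, this means $k_2^2=u_*$, that is, $\nu=\nu_*$. Thus the endpoint $k_s$ gives case (A), and the point $k_1$ occurs only for $\nu\ge\nu_*$, with $k_1\le u_*^{3/2}/6<2/3$.

At the critical point $\xi_1$ we have $1-4\kappa\xi_1=2\kappa\xi_1+5/\xi_1$. Together with \eqref{reduced} this gives \eqref{crit}. Since $\lim\ell/\sqrt\alpha<2/3$, \eqref{crit} implies $\liminf S(C)/\ell^3\ge\pi(\frac92+\frac{405}{16})>90$.
\end{proof}

In the last two lemmata we identify the minimizers exactly in each of the two cases.

\begin{lemma}\label{lem-A}
In case \textup{(A)}, $C$ is eventually a spindle.
\end{lemma}

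\begin{proof}
Suppose that $C\ne L=L(\ell)$ along a subsequence, and write $\Delta V=V(C)-V(L)$, and so on. Then $\Delta S>0$ and $\ell<\ell_s$. By Cauchy's mean value theorem, $W(L(\ell_s))-W(L)=\lambda\,\Delta N$, where
\[
\lambda=\frac{V'-\alpha^2M'}{S'+2\alpha M'}
\]
and the derivatives are taken along the spindles at some $\ell'\in(\ell,\ell_s)$. The functionals of a spindle are analytic in its length, so \eqref{bladeexp} gives $V'\sim\frac{4\pi}3\ell'^4$, $S'\sim4\pi\ell'^2$ and $M'\to2\pi$. Hence
\begin{equation}\label{slopeL}
\frac\lambda\alpha\to\frac{2k_s^4-3}{6(k_s^2+1)},\qquad0<\alpha+2\lambda=\frac{2V'+\alpha S'}{S'+2\alpha M'}\lesssim\ell_s^2 .
\end{equation}
Minimality gives $\Delta W\le\lambda\Delta N$, that is, $\Delta V\le\lambda\Delta S+\alpha(\alpha+2\lambda)\Delta M$. By Lemma \ref{lem-spindle},
\[
\frac{\ell^2}{5\alpha}\le\frac\lambda\alpha+O\Big(\frac{\ell_s^2}\ell\Big).
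\]
The last term tends to $0$. For $\nu>0$ this holds because $\ell\sim\ell_s\to0$. For $\nu=0$ we have $\alpha\ell_s\lesssim N_0\lesssim\ell^2+\alpha\ell\lesssim\sqrt\alpha\,\ell$, so $\ell_s^2/\ell\lesssim\ell_s/\sqrt\alpha\to0$. In the limit we obtain $4k_s^4-6k_s^2-15\ge0$. This is false, since $k_s^2\le u_*<5/2$.
\end{proof}

\begin{lemma}\label{lem-B}
In case \textup{(B)}, $C$ is eventually a proper blade. Two sequences of minimizers with the same data, both in case \textup{(B)}, are eventually congruent.
\end{lemma}

\begin{proof}
Let $E$ be the blade given by Lemma \ref{lem-calib}, and let $E_*$ be the blade with the same $\ell$ and $N(E_*)=N_0$. Both have $1+\tan\chi\lesssim N_0/\ell^3$, so by \eqref{dens} we have $\hat f_M/\hat f_S\lesssim N_0/\ell^3$ between them. Since $\ell\asymp\alpha^2/N_0$ and $N_0=o(\alpha^{4/3})$, we have $\alpha N_0/\ell^3\to0$ and $\alpha^2N_0/\ell^3=o(\ell^2)$. Therefore, along the blades with this $\ell$,
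\begin{equation}\label{slopeE}
\frac{dW}{dN}=\frac{\hat f_V-\alpha^2\hat f_M}{\hat f_S+2\alpha\hat f_M}\sim\frac{\ell^2}5 .
\end{equation}
Now write $\Delta V=V(C)-V(E)$, and so on. By \eqref{slopeE}, $W(E_*)-W(E)=\lambda\Delta N$ with $\lambda\sim\ell^2/5$. The inequality $W(C)\le W(E_*)$ becomes
\[
\Delta V\le\lambda(\Delta S+\mu\Delta M),\qquad\mu=2\alpha+\alpha^2/\lambda .
\]
By \eqref{crit}, this $\mu$ is allowed in Lemma \ref{lem-calib}. Since $\ell^2(S+\mu M)=5V-J-D$ and $D(E)=0$, we get
\[
D(C)+\Delta J\le(5-\ell^2/\lambda)\,\Delta V=o(1)D(C).
\]
Together with \eqref{Jineq}, this forces $D(C)=0$, and then $\Delta J\le0$. By Lemma \ref{lem-calib}, $C$ is congruent to $E$.

For uniqueness, let $\xi$ vary in a small fixed neighbourhood of $\xi_1$. The constraint $N(E(\xi\ell_0,\chi))=N_0$ determines $t=\tan\chi\ge1$. By \eqref{bladeexp} it reads
\[
\tfrac43\xi^3\ell_0^3(t+\pi-\chi)(1+a_1)=N_0\big(1-4\kappa_0\xi(1+a_3)\big),
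\]
and the last bracket stays away from $0$. For $t\ge1$, the function $\log(t+\pi-\chi)$ has bounded first and second derivatives in $\log t$, and the first is bounded below by a positive constant. Taking logarithms and using Lemma \ref{lem-exp}, we see that $\log t$ has bounded first and second derivatives in $\xi$. By the same lemma,
\[
\frac{W}{N_0\ell_0^2}=\frac{\xi^2}5\big(1-4\kappa_0\xi(1+a_3)\big)(1+a_2)-2\xi(1+a_3)
\]
converges to $F(\xi)$ in $C^2$. Since $F''(\xi_1)>0$, it eventually has only one minimum point near $\xi_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
There is $\eps_0>0$ such that the following holds for small $\alpha$ and $0<N_0\le2\eps_0\alpha^{4/3}$: every minimizer of \eqref{P} is a spindle or a proper blade, there is at most one of each kind, and the spindle is not a minimizer if $N_0\ge\pi(\nu_*+1)\alpha^{3/2}$. Indeed, otherwise there would be an admissible sequence of counterexamples, against Lemmata \ref{lem-length}--\ref{lem-B}. By the same lemmata, if $\alpha\to0$ and $N_0/(\pi\alpha^{3/2})\to\nu<\infty$, then spindles can be optimal only if $\nu\le\nu_*$, and proper blades only if $\nu\ge\nu_*$.

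Let $\mathcal W(N_0)$ be the minimum in \eqref{P}. Suppose that, for a sequence $\alpha\to0$, a proper blade is optimal at $N_1$ and the spindle is optimal at $N_2$, where $N_1<N_2\le2\eps_0\alpha^{4/3}$. Then $N_1\sim N_2\sim\pi\nu_*\alpha^{3/2}$. Shortening the spindle gives a competitor at $N_1$, and increasing the angle $\chi$ of the blade gives one at $N_2$. By \eqref{slopeL}, \eqref{slopeE} and the last claim in (B),
\[
\frac{2u_*^2-3}{6(u_*+1)}-o(1)\le\frac{\mathcal W(N_2)-\mathcal W(N_1)}{\alpha(N_2-N_1)}\le\frac4{45}+o(1).
\]
This is impossible, since the fraction on the left exceeds $5/18$. Hence for small $\alpha$ there is $N_*\sim\pi\nu_*\alpha^{3/2}$ such that the minimizer is the spindle for $N_0<N_*$ and a proper blade for $N_*<N_0\le2\eps_0\alpha^{4/3}$.

A minimizer at $N_*$ lies in a continuous family of spindles or blades along which $N$ crosses the value $N_*$. So $\mathcal W$ is upper semicontinuous at $N_*$, and limits of minimizers as $N_0\to N_*$ are minimizers. The limit from the left is a spindle. A limit from the right satisfies $S\ge90\ell^3$, so it is a proper blade. By Lemma \ref{lem-length}, the ratio of their diameters tends to $6/u_*$. The theorem follows with $S_*=4\pi\alpha^2+N_*$, after undoing the normalization $\beta-\alpha=1$.
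\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-six}]
Suppose that the statement fails. By Theorem \ref{thm-main}, there are rotationally symmetric minimizers $C$ of \eqref{P} with $\alpha\to0$ and $N_0\alpha^{-4/3}\to s\in(0,6]$.

The intersection of balls in Example \ref{exa-blade} also makes sense for $\chi=\pi/2$. It is then the union of half a spindle and half of the intersection of two unit balls. As $\ell\to0$ its volume is asymptotic to $\frac\pi4\ell^4$, and after division by $\ell$ it tends to a half disc. Thus $S\sim\pi\ell^2$ and $M\sim\frac\pi2(\pi+2)\ell$. Using this body as a competitor, we obtain
\begin{equation}\label{half}
\limsup\alpha^{-8/3}W(C)\le\frac{s^2}{4\pi}-\frac{\pi+2}2\sqrt{\pi s}.
\end{equation}

For the minimizers, \eqref{Slow} gives $\ell^3\lesssim N_0$. Hence $\alpha M(C)=o(N_0)$ and $S(C)\sim N_0$. By Lemma \ref{lem-flux} we have $W(C)\ge\frac15\ell^2S(C)-4\pi\alpha^2\ell$, so \eqref{half} yields $\ell=O(\alpha^{2/3})$ and $V(C)=O(\alpha^{8/3})$. Along a subsequence, $\alpha^{-2/3}C$ therefore converges to a rotationally symmetric convex set with zero volume and surface area $s$. This set is a disc of radius $R$, where $2\pi R^2=s$.

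By the weak continuity of curvature measures \cite[\S4.2]{Sch}, $\alpha^{-8/3}I(C)\to\frac\pi2R^4$. Lemma \ref{lem-flux} then gives $\liminf\alpha^{-8/3}V(C)\ge\frac\pi2R^4$. Since $\alpha^{-2/3}M(C)\to\pi^2R$,
\[
\liminf\alpha^{-8/3}W(C)\ge\frac{s^2}{8\pi}-\frac\pi{\sqrt2}\sqrt{\pi s}.
\]
Comparing with \eqref{half}, we find $s^{3/2}\ge4\pi^{3/2}(\pi+2-\sqrt2\,\pi)>15>6^{3/2}$, a contradiction.
\end{proof}

\end{document}
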